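# Estimating the Ratio of Two Functions When the Noise Variances Are Unknown

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two proportional functions are observed at $n$ points in normal noise. Markovic and Wang showed that, given a noise variance, their ratio can be estimated with conditional mean squared loss $O(1/n)$. We determine the unconditional minimax loss when both variances are unknown and the functions have no smoothness. It is governed by an explicit part $\Lambda$ of the signal energy, which measures how far the signal values are from a centered normal sample. Consistent estimation is impossible below a threshold $\Lambda\asymp(\log n)^{3/2}(\log\log n)^{1/2}$. Above it, the minimax loss is of order $1/\Lambda+(\log n)^2/\Lambda^2$, and it is attained without knowledge of $\Lambda$. The semiparametric information bound is uniformly attainable if and only if $\Lambda/(\log n)^2\to\infty$.

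## 1. Introduction

Many laboratory quantities are obtained by dividing one noisy signal by another. Motivated by measurements in the earth sciences, Markovic and Wang [14] studied the model
$$x_i=rf(t_i)+z_i,\qquad y_i=f(t_i)+w_i\qquad(i=1,\dots,n),$$
where the errors $z_i\sim\mathcal N(0,\sigma_1^2)$ and $w_i\sim\mathcal N(0,\sigma_2^2)$ are independent. We fix a constant $M\ge2$ and treat all of the following as unknown:

- the ratio $r\in[-M,M]$, which is to be estimated;
- the variances $\sigma_1^2,\sigma_2^2\in[1/M,M]$;
- the vector $\mu=(f(t_1),\dots,f(t_n))$, which is arbitrary subject to $\tau^2:=\|\mu\|^2/n\in[1/M,M]$.

The main result of [14] concerns the estimator $\sum x_iy_i/(\sum y_i^2-n\sigma_2^2)$. Its mean squared loss is infinite, but becomes $O(1/n)$ after conditioning on the denominator not being small. The conditioning is easy to remove, and much is known when the variances or their ratio are given [6, 15]. The essential hypothesis is that $\sigma_2$ is known. In [14] this variance is estimated from differences of neighboring observations, which requires regularity of $f$.

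Without regularity there is a real obstruction. Reiersøl [18] showed that $r$ is unidentified when the $\mu_i$ are drawn from a centered normal law, and identified when they are drawn from a nonnormal law. For a fixed nonnormal law, Spiegelman [20] constructed root-$n$ consistent estimators. In the work closest to ours, Bickel and Ritov [3] computed the information bound and attained it, again for a fixed law. Nearly normal sources in independent component analysis are studied in [19], and minimax risks near nonidentification in other models are found in [21]. These results leave open how much nonnormality is needed in the present model, and what the best loss is near that limit.

To answer these questions, put
$$\omega^2=\sigma_1^2+r^2\sigma_2^2,\qquad \gamma^2=\sigma_1^2\sigma_2^2/\omega^2,\qquad m=\tau^2+\gamma^2.$$
Let $\phi_s$ be the $\mathcal N(0,s^2)$ density, let $\phi=\phi_1$, and let $\mathcal I(g)=\int g'^2/g$. Define the *non-Gaussian energy*
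$$\Lambda=n\Big(m-\frac1{\mathcal I(g)}\Big),\qquad g=\frac1n\sum_{i=1}^n\phi_\gamma(\cdot-\mu_i).$$
Since $1/\operatorname{Var}(g)\le\mathcal I(g)\le\gamma^{-2}$, we have $n\bar\mu^2\le\Lambda\le\|\mu\|^2$, where $\bar\mu$ is the average of the $\mu_i$. The quantity $\omega^2/\Lambda$ is the analogue of the bound of [3] for a line through the origin. Throughout,
$$L=\log n,\qquad \lambda_n=L^{3/2}\sqrt{\log L}.$$

Our first result bounds the unconditional loss at each individual signal.

**Theorem 1.1.** *For every $\varepsilon>0$ there are a constant $C=C(\varepsilon,M)$ and an estimator $\hat r$, depending only on the data, $\varepsilon$ and $M$, such that*
$$\mathbb E\big[(\hat r-r)^2\big]\le\omega^2\Big(\frac{1+\varepsilon}{\Lambda}+\frac{CL^2}{\Lambda^2}\Big)$$
*for all $n\ge C$ and all parameters with $\Lambda\ge C\lambda_n$.*

The second shows that the leading constant, the order of the second term and the order of the threshold are all optimal. Let
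$$R_n(\lambda)=\inf_{\hat r}\ \sup_{\Lambda\ge\lambda}\ \omega^{-2}\,\mathbb E\big[(\hat r-r)^2\big].$$

**Theorem 1.2.** *There are $c,C>0$, depending only on $M$, such that the following hold for large $n$.*

*(a) If $0\le\lambda\le c\lambda_n$, then $R_n(\lambda)\asymp1$.*

*(b) If $C\lambda_n\le\lambda\le n/2$, then $R_n(\lambda)\asymp 1/\lambda+L^2/\lambda^2$.*

*(c) Along any sequence with $\lambda\to\infty$ and $\lambda\le n/2$, we have $\lambda R_n(\lambda)\to1$ if and only if $\lambda/L^2\to\infty$.*

**Remark 1.3.** The transition at $\lambda_n$ is abrupt. When $\lambda$ grows by a constant factor, the loss falls from order one to order $1/(L\log L)$. Between $\lambda_n$ and $L^2$, the ratio can be estimated consistently, but the information bound gives the wrong rate.

**Techniques used in the proofs.** Our estimating equation comes from Stein's identity, as in [4, 8]. It uses a regularized kernel estimate of a score, computed on a small subsample as in [2]. Below $L^2$, the error of this estimate can exceed the non-Gaussian part of the score. We show that the error is nearly orthogonal to that part, so the estimate remains useful.

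The main analytic tool is a Bernstein-type inequality for normal mixtures that loses only one logarithm (**Lemma 6.2**). Its proof refines the recursion on derivatives of Jiang and Zhang [9]. See [5] for related sharp inequalities and [13] for minimax estimation of the score itself. The lower bounds use Hermite perturbations of a normal mixing law, an idea employed for density and score estimation in [11, 13, 17].

**Outline of the paper.** Section 2 treats signals with $\Lambda$ of order $n$. Section 3 constructs the estimator. Section 4 allows partial knowledge of $\sigma_2$ and recovers the rate of [14] as an endpoint. Section 5 concludes, and Section 6 gives all the proofs.

## 2. The Special Case of $\Lambda=\Theta(n)$

For most signals, the rate $1/n$ needs neither conditioning nor a known variance.

**Proposition 2.1.** *Fix $\delta>0$. If the empirical distribution of the $\mu_i$ has Kolmogorov distance at least $\delta$ from $\mathcal N(0,\tau^2)$, then $\Lambda\ge c(\delta,M)\,n$. Consequently, uniformly over such signals and for large $n$,*
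$$\mathbb E\big[(\hat r-r)^2\big]\le(1+2\varepsilon)\,\omega^2/\Lambda=O(1/n).$$

**Remark 2.2.** The hypothesis holds if $f$ is nonnegative. It also holds if $|f|$ is bounded by a constant, however irregular $f$ may be. In particular, it holds when $0<c_1\le f\le c_2$, the example in Section 2 of [14].

## 3. Score Estimation

Let $Z_i=(x_i,y_i)$, and let $T_i$ be a fixed linear combination of its coordinates. For a smooth function $\rho$, Stein's identity gives
$$\mathbb E[(x_i-ry_i)\rho(T_i)]=\operatorname{Cov}(x_i-ry_i,T_i)\,\mathbb E\rho'(T_i).$$
If $\rho'$ averages to zero, the unknown covariance drops out. We learn both $\rho$ and the linear combination from the data.

Fix a small $\eta>0$ and put $h=\eta/\sqrt L$. Let $\mathcal A$ consist of $\lceil2\pi/h\rceil$ equally spaced unit vectors in $\mathbb R^2$. Generate independent $B_i\sim\operatorname{Bernoulli}(\eta)$ and $\zeta_i\sim\mathcal N(0,1)$. The observations with $B_i=1$ form the training sample. Write $\mathbb A$ for the average over the remaining indices $I=\{i:B_i=0\}$.

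For $a\in\mathcal A$ and $\kappa>0$, define
$$\hat p(t)=\frac1{\eta n}\sum_iB_i\phi_h(t-a\cdot Z_i),\qquad \hat\rho=\frac{\hat p'}{\hat p+\kappa},$$
$$T_i=a\cdot Z_i+h\zeta_i,\qquad H_i=\hat\rho(T_i)-T_i\,\mathbb A[\hat\rho'(T)],\qquad \hat J_a=\mathbb A[TH].$$

1. Use $\kappa=L^6/n$ if this value gives $\max_a\hat J_a\ge L^8/n$. Otherwise use $\kappa=L^{3/4}/n$.
2. Among the directions with $\hat J_a\ge\frac12\max_{a'}\hat J_{a'}$, choose $\hat a$ to minimize the angle between the lines spanned by $\mathbb A[ZH]$ and $\mathbb A[ZT]$.
3. For this direction, let $\tilde r$ be $\mathbb A[xH]/\mathbb A[yH]$, projected onto $[-M,M]$. Set $\tilde r=0$ if any step is undefined.
4. With the data fixed, let $\mathsf Q$ be the quantile function of $\mathbb E_\zeta\tilde r$ under the law of $B$. Put
$$\hat r=\frac1{1-2\sqrt\eta}\int_{\sqrt\eta}^{1-\sqrt\eta}\mathsf Q(u)\,du.$$

The last step removes the randomization. It also protects against splits that spend a few very informative observations on training, which is why no bound on $\max_i|\mu_i|$ is needed.

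## 4. Discussion on Approximately Known Variance

Suppose a calibration gives $\sigma_2^2$ to within $\delta\in[0,1]$, in units where the calibrated value is $1$. Define $R_n(\lambda,\delta)$ like $R_n(\lambda)$, with the added restriction $|\sigma_2^2-1|\le\delta$.

**Proposition 4.1.** *For large $n$, if $\lambda=0$ or $C\lambda_n\le\lambda\le n/2$, then, with $1/0=\infty$,*
$$R_n(\lambda,\delta)\asymp\frac1n+\min\Big\{\delta^2,\ \frac1\lambda+\frac{L^2}{\lambda^2}\Big\}.$$

The case $\lambda=\delta=0$ is an unconditional form of the main bound of [14]. The case $\lambda=0$ also shows that this bound holds over all signals only if the variance is known to within $O(n^{-1/2})$.

## 5. Conclusion

With unknown variances, the usable energy of an arbitrary signal drops from $\|\mu\|^2$ to $\Lambda$. We found the amounts of this energy needed for consistency and for efficiency, and the minimax rate between them. The consistency threshold is located only up to a constant factor, and we have not optimized the estimator for computation or for small samples. Nonnormal noise and unequal sampling times are natural further questions.

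## 6. Proofs

The constants $c,C$ depend only on $M$ and may change from line to line. We always take $n$ large.

### 6.1. Normal mixtures

Call $p$ a *standardized mixture* if $p=n^{-1}\sum_ip_i$, where $p_i=\phi_s(\cdot-\theta_i)$, $s\ge c$ and $\int t^2p=1$. Put
$$\rho=p'/p,\quad \psi=\rho+t,\quad J=\int\psi^2p,\quad \bar J=J+1/n,\quad d=(\sqrt p-\sqrt\phi)^2.$$
Integration by parts gives $\int F\psi p=\int(tF-F')p$. In particular, $\int t\psi p=0$ and $J=\mathcal I(p)-1\le C$. Let $\mathcal K=\{t:|t|\le3\sqrt L,\ p(t)\ge n^{-8}\}$.

**Lemma 6.1.** *Every standardized mixture satisfies:*

*(a) $\rho'\ge-s^{-2}$, $\ \rho^2+|\rho'|\le C\log(C/p)$, and $|p^{(k)}|\le CL^{k/2}(p+n^{-2})$ for $k\le3$;*

*(b) $\int(1+t^2)d\le CJ$ and $\int_{|t|>3\sqrt L}t^2p\le C\bar J$;*

*(c) $\int_{\mathcal K^c}(L+\log(C/p))^jp\le(CL)^j\bar J/L$ for $1\le j\le3L$.*

*Proof.* (a) Let $\mathbb E_t$ give weight $p_i(t)/(np(t))$ to $\theta=\theta_i$. Then $\rho=s^{-2}\mathbb E_t(\theta-t)$, $\rho'=-s^{-2}+s^{-4}\operatorname{Var}_t\theta$, and
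$$\mathbb E_t\,e^{(\theta-t)^2/(2s^2)}=\frac1{s\sqrt{2\pi}\,p(t)}.\tag{1}$$
Jensen's inequality gives the logarithmic bound. For the last bound, $|\phi_s^{(k)}(y)|$ is at most $CL^{k/2}\phi_s(y)$ when $|y|\le3\sqrt L$, and at most $n^{-2}$ otherwise.

(b) Let $F=\sqrt{p/\phi}-1$, so that $d=F^2\phi$ and $\int F'^2\phi=J/4$. The Gaussian Poincaré inequality gives $\int F^2\phi\le2\operatorname{Var}_\phi F\le J/2$. Also,
$$\int t^2F^2\phi=\int(F^2+2tFF')\phi\le\int\big(F^2+\tfrac12t^2F^2+2F'^2\big)\phi.$$
This proves the first bound. The second follows from $p\le2d+2\phi$.

(c) Considering $p\ge n^{-8}$ and $p<n^{-8}$ separately, the integrand is at most $(CL)^j(p+n^{-2}\sqrt p)$. By Cauchy–Schwarz, $\int\sqrt p\le C$. Together with (b), this gives $\int_{\mathcal K^c}p\le C\bar J/L$ and proves the claim. ∎

**Lemma 6.2.** *Every standardized mixture satisfies $\int\psi'^2p\le CL\bar J$.*

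*Proof.* Put $u=p/\phi$, $b=s^{-2}-1$ and $\vartheta=(\theta-t)/s^2+t$. Then $u(t+z)/u(t)=e^{-bz^2/2}\,\mathbb E_te^{z\vartheta}$. Hence, with $G$ an independent standard normal variable,
$$u^{(k)}/u=\mathbb E_t(\vartheta+\mathrm i\sqrt b\,G)^k.$$
Let $Q=\mathbb E_t\vartheta^2=u''/u+b$ and $\Xi=L+t^2+\log(C/p)$. By (1), $\mathbb E_te^{s^2\vartheta^2/4}\le e^\Xi$, so $Q\le C\Xi$. Splitting $\mathbb E_t|\vartheta|^k$ at $\vartheta^2=C\Xi$ and using $\mathbb E|G|^k\le k^{k/2}$, we get
$$|u^{(k)}/u|\le C^k\,\Xi^{k/2-1}(Q+1),\qquad2\le k\le2L.\tag{2}$$

Define $\Phi(t)=(|t|-3\sqrt L)_+^2$, $w=e^{-\Phi}\phi/u$ and
$$A_k=\int(u^{(k)})^2w=\int(u^{(k)}/u)^2\,p\,e^{-\Phi}.$$
For $1\le j\le3L$ we have $t^{2j}e^{-\Phi}\le(CL)^j$. Thus Lemma 6.1(c) gives
$$\int_{\mathcal K^c}\Xi^jp\,e^{-\Phi}\le(CL)^j\bar J/L.\tag{3}$$
On $\mathcal K$ we have $\Xi\le CL$ and $\Phi=0$. It follows that $A_k\le(CL)^k$ for $2\le k\le2L$. Also $A_1\le J$.

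The adjoint of differentiation in $L^2(w)$ is $F\mapsto-F'-(\log w)'F$. Integration by parts gives
$$\int\big(F'+(\log w)'F\big)^2w=\int F'^2w-\int(\log w)''F^2w.$$
Boundary terms vanish for the functions used here, because $p$ is a finite normal mixture. Moreover, $-(\log w)''=\Phi''+1+\psi'\le3+Q$. Moving one derivative in $A_k$ and applying Cauchy–Schwarz, we obtain
$$A_k^2\le A_{k-1}\Big(A_{k+1}+\int(3+Q)(u^{(k)})^2w\Big).$$

The part of the last integral where $Q\le2b+1$ is at most $CA_k$. On the rest of $\mathcal K$, use (2) and $Q+1\le2u''/u$. On $\mathcal K^c$, use (2) and (3). For a fixed constant $C_1$ and $2\le k\le2L$, this yields
$$A_k^2\le A_{k-1}\big(A_{k+1}+C_1A_k+(C_1L)^{k-1}(A_2+L\bar J)\big).\tag{4}$$

Suppose that $A_2\ge C_2L\bar J$ for a large constant $C_2$, and put $\pi_k=A_k/A_{k-1}$. Then $\pi_2\ge C_2L$. As long as $\pi_2,\dots,\pi_k\ge C_2L/2$, inequality (4) gives
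$$\pi_{k+1}\ge\pi_k-C_1-2C_1L(2C_1/C_2)^{k-2}.$$
Up to $k=\lceil L\rceil$, these decrements sum to at most $6C_1L\le C_2L/2$. By induction, $A_k\ge(C_2L/2)^{k-1}/n$ at $k=\lceil L\rceil+1$. For large $C_2$ this contradicts $A_k\le(CL)^k$. Hence $A_2\le CL\bar J$.

Finally, on $\mathcal K$ we have $\psi'=u''/u-\psi^2$ and $\psi^2\le CL$, so $\int_{\mathcal K}\psi'^2p\le2A_2+CLJ$. On $\mathcal K^c$, apply parts (a) and (c) of Lemma 6.1. ∎

**Lemma 6.3.** *Let $V$ have a standardized mixture density $p_*$, with associated $\psi_*$ and $J_*$. Let $p$ be the density of $T=\alpha V+\sqrt{1-\alpha^2}\,G$, where $0\le\alpha\le1$ and $G$ is independent standard normal. Then*
$$\mathbb E\big(\psi(T)-\psi_*(V)\big)^2\le J_*-J.$$
*If $\alpha\ge1/2$, then also $J_*-J\le CL(1-\alpha)(J_*+1/n)$.*

*Proof.* Integration by parts against a test function shows that $\psi(T)=\alpha\,\mathbb E[\psi_*(V)\mid T]$. For $\alpha>0$ the left side therefore equals $J_*+J-2J/\alpha\le J_*-J$. The case $\alpha=0$ is immediate.

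With $\alpha=e^{-y}$, the Bakry–Émery identity for the Ornstein–Uhlenbeck semigroup [1] reads $\frac{d}{dy}J=-2J-2\int\psi'^2p$. Integrate it, using Lemma 6.2 and $J\le J_*$. ∎

### 6.2. The upper bound

From now on $\eta$ is small in terms of $M$. Constants $C_\eta$ may depend on $\eta$, while $C$ and $O(\cdot)$ do not. Terms $o(\cdot)$ are uniform in the parameters, for fixed $\eta$.

**Coordinates.** Put
$$U_i=\frac{x_i-ry_i}{\omega},\qquad V_i=\frac{r\sigma_2^2x_i+\sigma_1^2y_i}{\omega^2\sqrt m}.$$
These variables are independent, with $U_i\sim\mathcal N(0,1)$ and $V_i\sim\mathcal N(\mu_i/\sqrt m,\gamma^2/m)$. The linear map $Z\mapsto(V,U)$ and its inverse have norm at most $C$. The average density $p_*$ of the $V_i$ is a standardized mixture, and
$$y_i=\sqrt m\,V_i-\frac{r\sigma_2^2}{\omega}U_i,\qquad \Lambda=\frac{nmJ_*}{1+J_*}\asymp nJ_*.\tag{5}$$

For each direction $a$, divide $T$ by a constant so that
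$$T=\alpha V+\nu U+\nu'\zeta,\qquad \alpha^2+\nu^2+\nu'^2=1,\quad\alpha\ge0,\quad|\nu'|\le Ch.$$
This changes the bandwidth and $\kappa$ by bounded factors, and we keep the same letters for them. It does not change $\hat J_a$, the lines in Step 2, or the ratio in Step 3. The average density $p$ of the $T_i$ is now a standardized mixture with $J\le J_*$, and $\mathbb E\hat p=p$.

**Admissible pairs.** Call $(N,\kappa)$ *admissible* if $nJ_*\le N\le Cn$ and, before rescaling, either
$$\kappa=L^{3/4}/n,\quad C_*\lambda_n\le N\le L^9,\qquad\text{or}\qquad \kappa=L^6/n,\quad N\ge L^7.$$
Here $C_*=C_*(\eta,M)$ is large. Put
$$\ell=\log N,\qquad \chi=n\kappa/\sqrt L,\qquad \mathcal E=\sqrt{\ell L(N+L^2)}.$$
For an admissible pair,
$$\chi\ge\ell^5,\quad \chi L=o(N),\quad L^{3/2}\le N,\quad L\ell\le C\mathcal E,\quad C_\eta\mathcal E\le\eta^2N.\tag{6}$$
The last inequality is arranged by the choice of $C_*$, for each of the finitely many constants $C_\eta$ below.

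Call an event *likely* if it fails with probability $O(N^{-20})$. Since $|\mathcal A|\le N$, likely events hold for all directions at once with probability at least $1-N^{-10}$.

Fix a direction and an admissible pair. Write
$$q=p+\kappa,\quad \rho_0=p'/q,\quad \psi_0=\rho_0+t,\quad \hat\psi=\hat\rho+t,\quad e=\hat\rho-\rho_0,$$
and let $\|\cdot\|_p$ denote the norm of $L^2(p)$.

**Lemma 6.4.** *On a likely event determined by $B$ and the training sample:*

*(a) $|\hat\rho|\le C\sqrt L$ and $|\hat\rho'|\le CL$ everywhere;*

*(b) $n\|\hat\psi-\psi\|_p^2\le C_\eta L^2+o(N)$ and $n\|\hat\psi'\|_p^2\le L(CN+C_\eta L^2)$;*

*(c) $n\int(\hat\psi-\psi)\psi p=o(N)$;*

*(d) $n\int e^2q\le C_\eta(L^2+N/\chi)$.*

*Parts (a) and (b) also hold for $\rho_0$ and $\psi_0$.*

*Proof. Regularization.* Lemma 6.1(a) gives $|q^{(k)}|\le CL^{k/2}q$ for $k\le3$, so $\rho_0$ satisfies (a). Put $\beta=p/q$. By Lemma 6.1(b) and (6),
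$$\int\beta\le C\Big(\sqrt L+\frac N{\chi L^{3/2}}\Big),\qquad\text{so}\qquad\kappa\int\beta=o(N/n).\tag{7}$$
Since $\rho_0=\beta\rho$ and $\kappa\beta'=\rho(1-\beta)^2p$,
$$\|\rho_0-\rho\|_p^2=\kappa\int\rho\beta'=-\kappa\int\rho'\beta\le C\kappa\int\beta=o(N/n).$$
In particular, $\int\rho'\beta\le0$. Using $|\rho'|\le\rho'+2s^{-2}$ and $(1-\beta)^2p\le\kappa\beta$, we deduce that $\int|\rho'|(1-\beta)^2p\le C\kappa\int\beta$.

Now $\rho_0'-\rho'=(1-\beta)(\beta\rho^2-\rho')$. On $\mathcal K$ its square is at most $CL(1-\beta)^2(\rho^2+|\rho'|)$, and on $\mathcal K^c$ Lemma 6.1(c) applies. With Lemma 6.2, this gives $n\|\psi_0'\|_p^2\le CLN$.

*Pointwise error.* Let $\Delta=\hat p-p$ and $D=\Delta/q$, so that $e=D'/(1+D)$. For $k\le3$,
$$|D^{(k)}|\le C\sum_{l\le k}L^{(k-l)/2}|\Delta^{(l)}|/q.\tag{8}$$
Rosenthal's inequality [10] states that independent centered variables satisfy, for $j\ge2$,
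$$\mathbb E\Big|\sum X_i\Big|^j\le(Cj)^j\Big[\Big(\sum\mathbb EX_i^2\Big)^{j/2}+\sum\mathbb E|X_i|^j\Big].$$
Since $(\phi^{(k)})^2\le C\phi$, the summands of $\Delta^{(k)}(t)$ satisfy $\sum\mathbb E|X_i|^j\le(C_\eta/(nh^{k+1}))^j\,nhp(t)$. Also $nhq\ge c\eta\chi\ge1$. Therefore
$$\mathbb E|D^{(k)}(t)|^j\le\Big(\frac{C_\eta\,jL^{k/2}}{\sqrt{nhq(t)}}\Big)^j\beta(t).\tag{9}$$
Apply $\sup|F|^j\le j\int|F|^{j-1}|F'|$ to $F=D^{(k)}$, with $j=\lceil\ell\rceil$. By (7), $j\sqrt L\int\beta\le N^2$. Hölder's and Markov's inequalities then show that it is likely that
$$\sup|D^{(k)}|\le C_\eta\,\ell L^{k/2}/\sqrt\chi=o(L^{k/2}),\qquad k\le2.$$
This proves (a). It also gives $|e|\le2|D'|$ and $|e'|\le2|D''|+\sqrt L|D'|$.

*Integrated error.* We use Talagrand's inequality in the following form [12]. Let $X_i$ be independent centered elements of a separable Hilbert space, with $\|X_i\|\le b$ and $\sum\mathbb E\langle F,X_i\rangle^2\le v$ for all unit vectors $F$. Then, with probability at least $1-e^{-y}$,
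$$\Big\|\sum X_i\Big\|\le2\,\mathbb E\Big\|\sum X_i\Big\|+C(\sqrt{vy}+by).$$

For $\Delta^{(k)}$ in $L^2(dt/q)$, with $k\le2$, we may take
$$b^2=C_\eta L^k/(n\chi),\qquad v=C_\eta L^k/n.\tag{10}$$
The first value uses $q\ge\kappa$. The second uses the Cauchy–Schwarz bound
$$\Big(\int F(t)\phi_h^{(k)}(t-y)\,dt\Big)^2\le Ch^{-2k}\int F(t)^2\phi_h(t-y)\,dt.$$
The expected squared norm is at most $C_\eta L^{k+1/2}n^{-1}\int\beta$. So it is likely that
$$n\int(\Delta^{(k)})^2/q\le C_\eta L^k\Big(L+\frac N{L\chi}\Big).$$
By (8), $n\int(e^2+e'^2/L)q\le C_\eta(L^2+N/\chi)$. This proves (b) and (d).

*Orthogonality.* The contribution of $\rho_0-\rho$ to (c) is $o(N)$ by Cauchy–Schwarz. For the rest, write $e=D'-DD'/(1+D)$.

We have $\int D'\psi p=\int F_1\Delta'+\int F_0\Delta$, where $F_1=\psi\beta$ and $F_0=-\psi\beta\rho_0$. These are deterministic, with $\int F_1^2q\le J$ and $\int F_0^2q\le CLJ$. By (10) and Bernstein's inequality, it is likely that $n|\int D'\psi p|\le C_\eta\sqrt{\ell LN}=o(N)$.

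It remains to show that $n\|DD'\|_p^2=o(N)$. By (9), Minkowski's inequality, and Markov's inequality with exponent $\lceil\ell\rceil$, it is likely that
$$\|DD'\|_p^2\le C_\eta\,\ell^4L^2n^{-2}\int p/q^2.$$
The region $\phi/4\le p\le4\phi$ contributes at most $C\int\phi/(\phi+\kappa)^2\le C/\kappa$ to the integral. Outside this region, $p+\phi\le Cd$. There, the points with $|t|>\sqrt L$ contribute at most $CJ/(L\kappa^2)$, by Lemma 6.1(b). The remaining points have $\phi\ge cn^{-1/2}$, so they have measure at most $C\sqrt nJ$ and contribute at most $C\sqrt nJ/\kappa\le CJ/(L\kappa^2)$. Thus, by (6),
$$n\|DD'\|_p^2\le C_\eta\,\ell^4\big(L^{3/2}/\chi+N/\chi^2\big)=o(N).\qquad∎$$

Let $\mathcal O=\{i:|\mu_i|>\sqrt L/\eta\}$. Lemma 6.1(b), applied to $p_*$, gives $\sum_{\mathcal O}\mu_i^2\le CN$. By Markov's inequality, the event
$$\mathcal G=\Big\{\sum_{\mathcal O}B_i\mu_i^2\le\sqrt\eta\sum_{\mathcal O}\mu_i^2\Big\}$$
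has probability at least $1-\sqrt\eta$.

**Lemma 6.5.** *On the intersection of $\mathcal G$ with a likely event:*

*(a) $|\mathbb A[UT]-\nu|\le C\sqrt{\ell/n}$ and $|\mathbb A[VT]-\alpha|\le C\sqrt\eta$;*

*(b) $|\mathbb A[\hat\psi'(T)]+J|\le C\sqrt{\eta N/n}+C_\eta L/\sqrt n$;*

*(c) $|\hat J_a-J|\le C\sqrt\eta\,N/n$;*

*(d) $|\mathbb A[UH]|\le C\sqrt\eta\,(h+|\nu|)N/n$ and $|\mathbb A[\zeta H]|\le C\sqrt\eta\,hN/n$.*

*Proof. Noise.* Condition on $B$ and the training sample, on the event of Lemma 6.4. Put $\xi_i=T_i-\theta_i$. It is likely that all $|\xi_i|\le10\sqrt L$, and truncating at this level changes the expectations below by $O(n^{-10})$. Consider the variables
$$T_i\hat\psi(T_i),\qquad \hat\psi'(T_i),\qquad \xi_i\hat\psi(T_i),\qquad \hat\psi(T_i)^2.\tag{11}$$
For $i\notin\mathcal O$, each is bounded by $C_\eta L$ after truncation, and its square is at most $C_\eta(L\hat\psi^2+\hat\psi'^2)(T_i)$. By Lemma 6.4(b) and Bernstein's inequality, it is likely that each sum over $I\setminus\mathcal O$ is within $C_\eta\mathcal E$ of its conditional mean.

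For $i\in\mathcal O$, Lemma 6.4(a) shows that the first variable is $\theta_i^2+O(\eta\mu_i^2)$, the next two are $O(\eta\mu_i^2)$, and the last is $O(\mu_i^2)$. The same holds for their means. Hence, for the first three variables in (11), the sum over $I$ is within $C\eta N$ of its conditional mean. Also,
$$\sum_I\hat\psi(T_i)^2\le C_\eta(N+L^2).\tag{12}$$

*Splitting.* Let $F$ be $t\hat\psi$ or $\hat\psi'$. Its conditional mean sum is
$$\sum_I\int Fp_i=(1-\eta)n\int Fp-\int F\,\Gamma,\qquad \Gamma=\sum_i(B_i-\eta)p_i.$$
Write $F=F_0+F_1$, where $F_0\in\{t\psi_0,\psi_0'\}$ is deterministic and $F_1\in\{te,e'\}$.

By Cauchy–Schwarz, $\sum_{i\notin\mathcal O}(\int F_0p_i)^2\le C_\eta L(N+L^2)$. By Hoeffding's inequality, it is likely that these indices contribute at most $C_\eta\mathcal E$ to $|\int F_0\Gamma|$. On $\mathcal G$, the indices in $\mathcal O$ contribute at most $C\sum_{\mathcal O}(B_i+\eta)\mu_i^2\le C\sqrt\eta N$.

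For $F_1$, use the Hilbert norm $\|\Gamma\|_*^2=\int(\Gamma'^2+t^2\Gamma^2)/q$. Put $t^+=t+\operatorname{sgn}t$. Direct calculation gives
$$p_i(t)^2+p_i'(t)^2\le Cp_i(t^+),\qquad p(t^+)\le4e^{-|t|}p(t)+4d(t)+2d(t^+).$$
Thus $\sum_i\|p_i\|_*^2\le Cn(1+J/\kappa)$, by Lemma 6.1(b). By the bounded differences inequality, it is likely that $\|\Gamma\|_*^2\le C\ell n(1+J/\kappa)$. Integrating by parts when $F_1=e'$, we get from Lemma 6.4(d) and (6)
$$\Big(\int F_1\Gamma\Big)^2\le\|\Gamma\|_*^2\int e^2q\le C_\eta\,\ell\Big(1+\frac N{\chi\sqrt L}\Big)\Big(L^2+\frac N\chi\Big)=o(N^2).$$

It is likely that $|I|=(1-\eta)n+O(\sqrt{n\ell})$. Moreover, $|\int Fp|\le C\|\hat\psi\|_p$, since $\int\hat\psi'p=-\int\hat\psi\rho p$. Combining these estimates gives
$$\Big|\mathbb A[F(T)]-\int Fp\Big|\le C\sqrt\eta\,N/n,\qquad F\in\{t\hat\psi,\hat\psi'\}.\tag{13}$$

*The four bounds.* Given $B$, sums of products of two of $T,V,U,\zeta$ are likely to be within $C\sqrt{n\ell}$ of their means, by the usual normal and chi-squared tail bounds. Bounding $\sum(B_i-\eta)\mu_i^2$ by Hoeffding's inequality off $\mathcal O$, and by $\mathcal G$ on $\mathcal O$, we obtain (a) and
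$$|\mathbb A[T^2]-1|\le C_\eta\sqrt{\ell L/n}+C\sqrt\eta\,N/n.\tag{14}$$

Since $\int\psi\rho p=J$, we have $\int\hat\psi'p=-J-\int(\hat\psi-\psi)\rho p$. So (b) follows from (13) and Lemma 6.4(b).

Adding a multiple of $t$ to $\hat\rho$ does not change $H$. Therefore
$$\hat J_a=\mathbb A[T\hat\psi-\hat\psi']-(\mathbb A[T^2]-1)\,\mathbb A[\hat\psi'].$$
By (13) and Lemma 6.4(c), the first term is $J+O(\sqrt\eta N/n)$. By (b) and (14), the second is at most $(C_\eta\mathcal E+C\sqrt\eta N)/n$ in absolute value. This proves (c).

For (d), write $U_i=\nu\xi_i/s^2+U_i'$. Here $U_i'$ is centered normal, has variance at most one, and is independent of $T_i$. Then
$$\mathbb A[UH]=\nu\,\mathbb A[\xi\hat\psi/s^2-\hat\psi']+\mathbb A[U'\hat\psi]-(\mathbb A[UT]-\nu)\,\mathbb A[\hat\psi'].$$
The first term has conditional mean zero by Stein's identity, so it is $O(|\nu|\eta N/n)$. The second is normal given the $T_i$ and is controlled by (12). The third is controlled by (a) and (b). It is thus likely that the last two are at most $C_\eta\mathcal E/(n\sqrt L)\le\eta hN/n$. The same argument applies to $\zeta$, with $\nu'$ in place of $\nu$. ∎

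**Proof of Theorem 1.1.** Put $N=nJ_*$. By (5), we may assume that $N\ge C_*\lambda_n$. The grid contains a direction $a_0$ with $|\nu|\le Ch$. For any direction with $|\nu|\le Ch$, we have $1-\alpha\le Ch^2$, so Lemma 6.3 gives
$$0\le J_*-J\le C\eta J_*.\tag{15}$$

*Choice of $\kappa$.* Apply Lemma 6.5(c) to the pair $(\max\{N,L^7\},L^6/n)$. Step 1 selects the smaller $\kappa$ if $N<L^7$, and the larger if $N>L^9$. In between, both values are admissible for $N$. So the selected value is admissible in every case.

Let $\Omega$ be the part of $\mathcal G$ on which this conclusion holds, $|I|\ge(1-2\eta)n$, and Lemmas 6.4 and 6.5 hold for all directions and all $\kappa$ admissible for $N$. Then $\mathbb P(\mathcal G\setminus\Omega)\le CN^{-10}$.

*Choice of direction.* Work on $\Omega$. By (15), $\max_a\hat J_a=J_*(1+O(\sqrt\eta))$, and $a_0$ is a candidate in Step 2. Since
$$\hat J_a=\alpha\,\mathbb A[VH]+\nu\,\mathbb A[UH]+\nu'\mathbb A[\zeta H],\tag{16}$$
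every candidate has $|\mathbb A[VH]|\ge J_*/4$.

In the coordinates $(V,U)$, the line of $\mathbb A[ZH]$ therefore makes an angle of at most $C\sqrt\eta(h+|\nu|)$ with the first axis. By Lemma 6.5(a), the corresponding angle for $\mathbb A[ZT]$ lies between $c|\nu|-h$ and $C|\nu|+h$. The change of coordinates distorts angles by a bounded factor. Comparing $\hat a$ with $a_0$, we conclude that $\hat a$ belongs to the deterministic set $\mathcal A_0=\{a\in\mathcal A:|\nu|\le Ch\}$, which has at most $C$ elements. For directions in this set, (5), (15) and (16) give
$$\mathbb A[yH]=\sqrt m\,J_*\big(1+O(\sqrt\eta)\big).\tag{17}$$

*The numerator.* Fix $a\in\mathcal A_0$ and an admissible $\kappa$. Regard
$$F=\hat\psi(T)-\psi_*(V)+J_*(T-V)$$
as a function of $(V,U,\zeta)$, so that $\partial_UF=\nu(\hat\psi'(T)+J_*)$. Then $\mathbb A[UH]=S_0+S_1-S_2$, where
$$S_0=\mathbb A\big[U(\psi_*(V)+J_*V)\big],\qquad S_1=\mathbb A[UF-\partial_UF],\qquad S_2=(\mathbb A[UT]-\nu)(\mathbb A[\hat\psi']+J_*).$$
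The term $S_0$ does not depend on $(a,\kappa)$, and
$$\mathbb E[S_0^2\mathbf 1_\Omega]\le(1+C\eta)J_*(1+J_*)/n.$$

Given $B$ and the training sample, the summands of $S_1$ are independent and centered. Their second moments are $\mathbb EF^2+\mathbb E(\partial_UF)^2$, by Gaussian integration by parts. Bound their sum by the sum over all $n$ indices, holding $\hat\psi$ fixed. By Lemma 6.3, Lemma 6.4(b) and (15), the result is at most
$$Cn\big(\|\hat\psi-\psi\|_p^2+(J_*-J)+h^2J_*^2+h^2\|\hat\psi'\|_p^2\big)\le C\eta N+C_\eta L^2.$$
For $S_2$, use Lemma 6.5(b) and $\mathbb E[(\mathbb A[UT]-\nu)^2\mid B]\le C/n$. We obtain
$$\mathbb E\big[(S_1^2+S_2^2)\mathbf 1_\Omega\big]\le C\eta J_*/n+C_\eta L^2/n^2.$$
Summing over the at most $C$ pairs $(a,\kappa)$ gives the same bound for the selected pair.

Before projection, the error of $\tilde r$ is $\omega\,\mathbb A[UH]/\mathbb A[yH]$, and projection does not increase it. By (5) and (17),
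$$\mathbb E\big[(\tilde r-r)^2\mathbf 1_{\mathcal G}\big]\le\omega^2\Big(\frac{1+C\sqrt\eta}{\Lambda}+\frac{C_\eta L^2}{\Lambda^2}\Big)+CN^{-10}.$$

*Trimming.* Fix the data and put $\bar r=\mathbb E_\zeta\tilde r$. For $y>0$, the set of $u\in[\sqrt\eta,1-\sqrt\eta]$ with $\mathsf Q(u)-r>y$ has measure at most
$$\big(\mathbb P_B(\bar r-r>y)-\sqrt\eta\big)_+\le\mathbb P_B(\bar r-r>y,\ \mathcal G).$$
The same holds for the lower tail. Integrating in $y$ and using Jensen's inequality,
$$(\hat r-r)^2\le(1-2\sqrt\eta)^{-1}\,\mathbb E_{B,\zeta}\big[(\tilde r-r)^2\mathbf 1_{\mathcal G}\big].$$
Take expectations and choose $\eta$ small in terms of $\varepsilon$ and $M$. ∎

### 6.3. The lower bounds

For $r\in[3/4,5/4]$, set $\sigma_1^2=2-r$ and $\sigma_2^2=2-1/r$. If the $\mu_i$ are independent $\mathcal N(0,1/r)$, then for every $r$,
$$Z_i\sim\mathcal N(0,S),\qquad S=\begin{pmatrix}2&1\\1&2\end{pmatrix}.\tag{18}$$
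Define $V_i$ as before, with $m_r=1/r+\gamma^2=3/\omega^2$ in place of $m$. Put $W_i=S^{-1/2}Z_i$. Then $(V_i,U_i)$ is an orthogonal transformation of $W_i$, and $V_i=\mathbf u_r\cdot W_i$, where $\mathbf u_r$ is the unit vector along $S^{-1/2}(r,1)^\top$. Differentiation gives $|\partial_r\mathbf u_r|^2=m_r/\omega^2$.

Let $K=\lfloor c_0L\rfloor$ for a small constant $c_0$, and let $k$ range over $K<k\le2K$. Write $\mathsf H_k$ for the orthonormal Hermite polynomials. Let $\mathbf H(w)$ list the orthonormal bivariate Hermite polynomials with degrees in this range; it has $O(L^2)$ coordinates. Then $\mathsf H_k(\mathbf u_r\cdot w)=\langle e_k(r),\mathbf H(w)\rangle$, where $e_k(r)$ is supported on the block of degree $k$ and
$$\langle e_k(r),e_k(r')\rangle=(\mathbf u_r\cdot\mathbf u_{r'})^k,\qquad|\partial_re_k(r)|^2=km_r/\omega^2.\tag{19}$$

**Lemma 6.6.** *For each $r$ and each vector $b=(b_k)$ with $|b|\le L^2$, there is a prior on $\mu$ such that the following hold uniformly.*

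*(a) A Markov kernel not depending on $(r,b)$ maps $\mathcal N(\sum_kb_ke_k(r),\mathrm{Id})$ to within total variation distance $o(1)$ of the marginal law of the data.*

*(b) If $Q:=\sum_kkb_k^2\ge L^{5/4}$, then $\tau^2=1/r+o_P(1)$ and $\Lambda\ge(1-o_P(1))\,m_rQ$.*

*Proof.* Put $\alpha=(rm_r)^{-1/2}$ and $F=n^{-1/2}\sum b_k\alpha^{-k}\mathsf H_k$. Draw the variables $\sqrt r\,\mu_i$ independently from the density proportional to $(1+F)_+\phi$.

By Gaussian hypercontractivity [1], a polynomial $P$ of degree at most $2K$ satisfies $\|P\|_{32}\le31^K\|P\|_2$ under the standard normal law. For small $c_0$, it follows that
$$\|F\|_{32}\le n^{-0.49},\qquad\|(1+F)_-\|_2\le\|F\|_{32}^{16}\le n^{-7},\qquad\big\||\mathbf H|\big\|_{32}\le n^{0.01}.$$
Passing from $\sqrt r\,\mu_i$ to $V_i$ multiplies the $k$th Hermite coefficient by $\alpha^k$. Let $\mathbf b=\sum b_ke_k(r)$. The law of $(W_i)$ is then within $O(n^{-6})$ of the product law $P_{\mathbf b}$ whose factors have density proportional to $(1+n^{-1/2}\langle\mathbf b,\mathbf H\rangle)_+$ with respect to $\mathcal N(0,\mathrm{Id})$.

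(a) Under $P_{\mathbf b}$, the vector $\mathbf H(W_i)$ has mean $\mathbf b/\sqrt n+O(n^{-6})$ and covariance $\mathrm{Id}+O(n^{-0.4})$, and $\mathbb E|\mathbf H(W_i)|^{16}\le Cn^{0.16}$. Adjoin an independent standard normal vector $G$, and put
$$\xi=n^{-1/2}\sum_i\mathbf H(W_i)+n^{-0.01}G.$$
Let $E$ be the event that
$$\max_i|\mathbf H(W_i)|\le n^{0.1},\qquad\Big\|\frac1n\sum_i\mathbf H(W_i)\mathbf H(W_i)^\top-\mathrm{Id}\Big\|\le n^{-0.1},\qquad|G|\le n^{0.005}.$$
It does not depend on $(r,b)$, and $P_{\mathbf b}(E)\to1$ by Markov's inequality. On $E$, Taylor expansion gives, uniformly,
$$\log(dP_{\mathbf b}/dP_0)=\langle\mathbf b,\xi\rangle-|\mathbf b|^2/2+o(1).$$
So $P_{\mathbf b}$ is within $o(1)$ of the law proportional to $e^{\langle\mathbf b,\xi\rangle}\mathbf 1_EP_0$. For this family, $\xi$ is sufficient. It remains to show that the law of $\xi$ is close to $\mathcal N(\mathbf b,\mathrm{Id})$.

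Yurinskii's theorem [16, Chapter 10] couples a sum of independent centered vectors $X_i\in\mathbb R^j$ with a centered normal vector of the same covariance. Their distance exceeds $3y$ with probability at most $C\beta(1+|\log\beta|/j)$, where $\beta=jy^{-3}\sum\mathbb E|X_i|^3$. Here $y=n^{-0.1}$ gives $\beta\le n^{-0.16}$. After adding $n^{-0.01}G$, this coupling gives total variation distance $o(1)$. The resulting normal law is within $o(1)$ of $\mathcal N(\mathbf b,\mathrm{Id})$, because the dimension is $O(L^2)$.

(b) The claim about $\tau^2$ follows from Chebyshev's inequality. Let $p$ be the average density of the $V_i$ given $\mu$. Its second moment is $m'=1+O_P(n^{-1/2})$. Put $P=\sum b_k\mathsf H_k'$, so that $\int P^2\phi=Q$ and $tP-P'=\sum kb_k\mathsf H_k$.

Integrals against $p$ are averages of independent variables. By hypercontractivity and Chebyshev's inequality, $\int P^2p=Q(1+o_P(1))$. The integral $\int(tP-P')p$ has mean $(1+o(1))Q/\sqrt n$ and variance at most $CLQ/n=o(Q^2/n)$. Replacing $t$ by $t/m'$ changes it by $O_P(\sqrt{Q/n})$. By Cauchy–Schwarz,
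$$\mathcal I(p)-\frac1{m'}=\int\Big(\frac{p'}p+\frac t{m'}\Big)^2p\ge\frac{\big(\int(tP/m'-P')p\big)^2}{\int P^2p}=(1+o_P(1))\frac Qn.$$
Since $\Lambda=nm_r(m'-1/\mathcal I(p))$ and $Q/n\to0$, the claim follows. ∎

**Proof of Theorem 1.2.** The upper bound in (a) is trivial. The upper bounds in (b) and (c) follow from Theorem 1.1. For the lower bounds, let $D_0=\sum k\asymp L^2$. We will draw the $b_k$ independently from $\mathcal N(0,v)$, with $v\le CL$. Then $Q=vD_0(1+o_P(1))$, and $|b|\le L^2$ with probability tending to one.

*Part (a).* By monotonicity, take $\lambda=c\lambda_n$. Let $v=2\lambda/(D_0\min_rm_r)$. By Lemma 6.6(b), the parameter lies in the required class with probability $1-o(1)$. For small $c$, we have $Kv^2\le\frac18\log L$.

In the Gaussian experiment of Lemma 6.6(a), let $\mathcal L_r$ be the likelihood ratio against $\mathcal N(0,\mathrm{Id})$, averaged over $b$. By (19),
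$$\mathbb E_0[\mathcal L_r\mathcal L_{r'}]=\prod_k\big(1-v^2(\mathbf u_r\cdot\mathbf u_{r'})^{2k}\big)^{-1/2}\le\exp\big(Kv^2(\mathbf u_r\cdot\mathbf u_{r'})^{2K}\big).$$
Average $r$ over $\lceil L^{1/4}\rceil$ equally spaced points of $[3/4,7/8]$. Diagonal terms are at most $L^{1/8}$. Off-diagonal terms are $1+o(1)$, because $(\mathbf u_r\cdot\mathbf u_{r'})^{2K}\le e^{-c\sqrt L}$. So the mixture has chi-squared divergence $o(1)$ from $\mathcal N(0,\mathrm{Id})$.

The same holds for $[9/8,5/4]$. By Lemma 6.6(a), the two marginal laws of the data are within $o(1)$ of each other. Under one of the two priors, any estimator therefore errs by at least $1/8$ with probability at least $1/2-o(1)$.

*Parts (b) and (c).* Let $c\lambda_n\le\lambda\le n/2$. Fix a small $\varepsilon>0$ and put $\lambda'=(1+\varepsilon)\lambda$. Restrict $r$ to $[1-y,1+y]$, where $y\to0$, so that $\omega^2\to2$ and $m_r\to m_1$.

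If $\lambda\le L^3$, take $v=\lambda'/(m_1D_0)$. In the Gaussian experiment, the blocks are independent and centered, with covariances $\mathrm{Id}+ve_k(r)e_k(r)^\top$. By (19), the Fisher information for $r$ is
$$\frac{m_r}{\omega^2}\,\frac{D_0v^2}{1+v}=\frac{1+o(1)}2\Big(\frac1{\lambda'}+\frac{m_1D_0}{\lambda'^2}\Big)^{-1}.$$

If $\lambda>L^3$, instead draw the $\mu_i$ independently from $\mathcal N\big(\sqrt{\lambda'm_r/(nm_1)},\,1/r\big)$. Then $W_i\sim\mathcal N\big(\sqrt{\lambda'/(nm_1)}\,\mathbf u_r,\mathrm{Id}\big)$, and the information is $(1+o(1))\lambda'/2$.

In both cases the parameter lies in the class with probability $1-o(1)$, by Lemma 6.6(b) or by $\Lambda\ge n\bar\mu^2$. In both cases the information is at most $\mathcal F$, where
$$\mathcal F^{-1}=2(1-3\varepsilon)\big(1/\lambda+c_1L^2/\lambda^2\big)$$
and $c_1>0$ is a constant.

The van Trees inequality [7] bounds the Bayes squared loss below by the reciprocal of the sum of the mean Fisher information and the information of the prior. The squared-cosine prior on $[1-y,1+y]$ has information $\pi^2/y^2$. We may project any estimator onto this interval. The total variation error and the prior mass outside the class then cost only $o(y^2)$. Hence
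$$\inf_{\hat r}\ \sup\ \mathbb E\big[(\hat r-r)^2\big]\ge\frac1{\mathcal F+\pi^2/y^2}-o(y^2),\tag{20}$$
where the supremum is over parameters of the above family with $\Lambda\ge\lambda$ and $|r-1|\le y$.

Take $y=A\mathcal F^{-1/2}$. Letting $n\to\infty$, then $A\to\infty$ and $\varepsilon\to0$, gives
$$R_n(\lambda)\ge(1-o(1))\big(1/\lambda+c_1L^2/\lambda^2\big).$$
This proves (b), and it proves the limit in (c) when $\lambda/L^2\to\infty$. Together with (a), it shows that $\liminf\lambda R_n(\lambda)>1$ along any subsequence on which $\lambda/L^2$ is bounded. ∎

### 6.4. The remaining propositions

**Proof of Proposition 2.1.** Suppose that $\Lambda/n\to0$ along a sequence of such parameters. Pass to a subsequence on which $\tau\to\tau_0>0$ and $\gamma\to\gamma_0$. By (5), $J_*\to0$. By Lemma 6.1(b), $g$ converges to $\mathcal N(0,\tau_0^2+\gamma_0^2)$ in total variation. Dividing characteristic functions shows that the empirical distribution of the $\mu_i$ converges weakly to $\mathcal N(0,\tau_0^2)$. The limit is continuous, so the convergence also holds in Kolmogorov distance, which is a contradiction. The loss bound now follows from Theorem 1.1. ∎

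**Proof of Proposition 4.1.** Let $D=\sum y_i^2-n$. Computing means and variances, as in [14], gives
$$\mathbb E\big(D-\|\mu\|^2\big)^2+\mathbb E\Big(\sum x_iy_i-rD\Big)^2\le C(n+n^2\delta^2).$$
Project $\sum x_iy_i/D$ onto $[-M,M]$. The event $D\ge\|\mu\|^2/2$ contributes at most $C(1/n+\delta^2)$ to its loss. The complementary event has probability at most $C(1/n+\delta^2)$. Using the better of this estimator and that of Theorem 1.1 gives the upper bound.

For the lower bound $c/n$, take unit variances and $\mu=(1,\dots,1)$. Then $\Lambda=n$, and the problem is that of estimating a normal mean.

If $\lambda\ge C\lambda_n$ and $\delta>0$, apply (20) with $y=\frac12\min\{\delta,\mathcal F^{-1/2}\}$. The parameters used there satisfy $|\sigma_2^2-1|\le2y\le\delta$, and the resulting bound is at least $cy^2$.

If $\lambda=0$, use (18) with $r=1\pm\delta/4$. The two marginal laws coincide, and both priors give the class probability $1-o(1)$. This gives the lower bound $c\delta^2$. ∎
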